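# The Adaptivity Gap of Optimal Sampling in Hidden Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peyrard, Sabbadin and Farrokh Niaz choose $K$ of the $n$ sites of a Hidden Markov Random Field (HMRF), before any observation is made, so as to maximise the expected probability of the *Most Probable Explanation* (MPE). We ask by what factor $\Gamma$ their optimum can be improved by choosing the sites adaptively. We take the worst case over fields with $l$-valued observations, arbitrary finite hidden domains and null sampling costs. Let $m=n/K$. Guessing the observations gives $\Gamma\le l^K$, and guessing the sites gives $\Gamma\le(em)^K$. We prove that: i) when $K$, $l$ and $m$ all tend to infinity, $\ln\Gamma\sim K\min_{0\le\tau\le1}\{(1-\tau)\ln l+\tau^2\ln m\}$, so that $\Gamma=l^{(3/4+o(1))K}$ when $l=m$; ii) for binary observations, $\log_2\Gamma=K-(1+o(1))K/\log_2m$ when $m\to\infty$ and $K\ge\log_2^2m$; and iii) both rates are attained by inhomogeneous hidden Markov chains.

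## 1 INTRODUCTION

When only a few sites of a hidden field can be inspected, a natural goal is to maximise the probability of restoring the whole field correctly. Peyrard, Sabbadin and Farrokh Niaz [11] formalised this problem for HMRF and gave algorithms which select all sites in advance. They left *adaptive* policies, in which each site depends on the earlier observations, to future work. In this article we determine how far such policies can improve on their optimal sample, for the same budget. With $K$ observations, $n=mK$ available sites and $l$ possible outputs per site, two standard simulations bound the improvement factor $\Gamma$ by $l^K$ and by $\binom nK\le(em)^K$. We show that the true trade-off is different. If $m=l^a$ with $a>0$ fixed, and $K,l\to\infty$, then

$$\frac{\ln\Gamma}{K\ln l}\;\longrightarrow\;\begin{cases}a&\text{if }a\le 1/2,\\[2pt] 1-\dfrac1{4a}&\text{if }a\ge1/2.\end{cases}$$

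Thus guessing the sites has the optimal exponent exactly when $a\le1/2$, and beyond this threshold both simulations lose an exponential factor. We first define the gap (Section 2). We bound it from above by a potential which combines the values of all static samples (Section 3). We then construct two families of hidden Markov chains, one from Reed–Solomon codes and one from random trees (Section 4). They match the upper bounds for large and for binary observation domains, respectively (Section 5).

## 2 STATIC AND ADAPTIVE SAMPLING FOR HMRF RESTORATION

### 2.1 Samples and policies

A HMRF consists of a Markov random field $X=(X_i)_{i\in V}$ with finite domains, and of observations $(Y_i)_{i\in V}$ with $P(y|x)=\prod_iP_i(y_i|x_i)$. Each $Y_i$ takes values in $[l]=\{0,\dots,l-1\}$, where $l\ge2$. A set $W\subseteq V$ of $n$ sites is available, the budget satisfies $1\le K\le n$, and sampling costs are null. We write $m=n/K$, and $\log$ is the logarithm in base 2.

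**Definition 1 (Value of a sample [11])** *The MPE value of $\sigma\subseteq W$ is*
$$U(\sigma)=\sum_{y_\sigma}\max_xP(X=x,\,Y_\sigma=y_\sigma).$$
*The static optimum is $U^*=\max_{\sigma\subseteq W,\,|\sigma|\le K}U(\sigma)$.*

**Definition 2 (Value of a policy)** *A policy $\delta$ is a complete $l$-ary tree of depth $K$ whose internal nodes are labelled by sites of $W$, without repetition along a branch. At a node $v$ labelled $i$, it observes $Y_i=a$ and moves to the child $va$. If $E_v$ is the event that $v$ is reached, then*
$$U(\delta)=\sum_{v\text{ leaf}}\max_xP(X=x,\,E_v).$$

Both values are the probability that the MPE restoration equals $X$. Randomisation only averages such values, so it improves neither optimum.

### 2.2 Adaptivity gap

**Definition 3 (Adaptivity gap)** *$\Gamma(n,K,l)$ is the supremum of $U(\delta)/U^*$ over all such HMRF and all policies $\delta$.*

Our examples may use fewer than $n$ sites or $l$ outputs, since adding constant sites and unused outputs changes no value. They may also contain zero probabilities. Indeed, $U(\delta)/U^*$ is continuous in the joint law. Mixing the initial law, transitions and sensors of a chain with a vanishing amount of uniform noise gives a strictly positive pairwise HMRF on a path, with the same limiting ratio.

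**Definition 4 (Rate function)** *For real $l,m>1$,*
$$\Lambda(l,m)=\min_{0\le\tau\le1}\big\{(1-\tau)\ln l+\tau^2\ln m\big\}=\begin{cases}\ln m&\text{if }l\ge m^2,\\[2pt] \ln l-\dfrac{\ln^2l}{4\ln m}&\text{if }l\le m^2.\end{cases}$$

## 3 UPPER BOUNDS

### 3.1 A potential on the policy tree

We first reduce the problem to an inequality between $l$ real numbers.

**Proposition 1 (Potential bound)** *Let $p\ge1$ and $\lambda,\eta>0$ be such that, for all $u_0,\dots,u_{l-1}\ge0$,*
$$\Big(\max_au_a\Big)^p+\lambda\Big(\sum_au_a\Big)^p\;\ge\;\eta\sum_au_a^p.\tag{1}$$
*Then*
$$\frac{\ln\Gamma(n,K,l)}K\le\ln l-\frac{\ln(\eta l)-\lambda m}{p}.\tag{2}$$

**Proof:** Fix a HMRF and a policy $\delta$. For a node $v$ at depth $d$, let $\mathcal S_v$ be the family of samples of size at most $K-d$ which avoid the $d$ sites already observed. Define
$$u_v(\sigma)=\sum_{y_\sigma}\max_xP(X=x,\,Y_\sigma=y_\sigma,\,E_v),\qquad\Phi(v)=\sum_{\sigma\in\mathcal S_v}\lambda^{|\sigma|}u_v(\sigma)^p.$$

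Let $v$ be an internal node, labelled $i$. Its children share one family $\mathcal S'$. As $\sigma$ ranges over $\mathcal S'$, the sets $\sigma$ and $\sigma\cup\{i\}$ are pairwise distinct members of $\mathcal S_v$. Since $E_{va}=E_v\cap\{Y_i=a\}$,
$$u_v(\sigma)\ge\max_au_{va}(\sigma),\qquad u_v(\sigma\cup\{i\})=\sum_au_{va}(\sigma).\tag{3}$$
Applying (1) for each $\sigma\in\mathcal S'$ gives $\Phi(v)\ge\eta\sum_a\Phi(va)$.

At a leaf, $\Phi(v)=u_v(\emptyset)^p$, and the $l^K$ numbers $u_v(\emptyset)$ sum to $U(\delta)$. By convexity,
$$\Phi(\text{root})\ge\eta^K\,l^{K(1-p)}\,U(\delta)^p.$$
On the other hand, $\Phi(\text{root})\le(1+\lambda)^n(U^*)^p\le e^{\lambda mK}(U^*)^p$. Comparing the two bounds gives (2). □

### 3.2 Choice of the parameters

**Proposition 2 (Upper bounds)** *For all $n,K,l$,*
$$\ln\Gamma(n,K,l)\le K\,\Lambda(l,em).\tag{4}$$
*Moreover, as $m\to\infty$, uniformly in $K$,*
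$$\frac{\log\Gamma(n,K,2)}K\le1-\frac1{\log m}+O\Big(\frac{\log\log m}{\log^2m}\Big).\tag{5}$$

**Proof:** Let $0<\tau<1$, $p=1/\tau$ and $\lambda=\tau/m$. Write $M=\max_au_a$ and $S=\sum_au_a$. The weighted arithmetic-geometric mean inequality gives
$$M^p+\lambda S^p\ge\Big(\frac{M^p}{1-\tau}\Big)^{1-\tau}\Big(\frac{\lambda S^p}\tau\Big)^\tau=(1-\tau)^{-(1-\tau)}m^{-\tau}M^{p-1}S.$$
We have $M^{p-1}S\ge\sum_au_a^p$ and $-\ln(1-\tau)\ge\tau$. So (1) holds with $\ln\eta=\tau(1-\tau)-\tau\ln m$. The right side of (2) is then
$$(1-\tau)\ln l+\tau^2\ln m+\tau^3\le(1-\tau)\ln l+\tau^2\ln(em).$$
Taking the infimum over $\tau$ proves (4).

For $l=2$, inequality (1) holds with $\lambda=2^{-p}$ and $\eta=1$, because $(u_0+u_1)/2\ge\min(u_0,u_1)$. With $L=\log m$ and $p=L+\log L$, the right side of (2) equals
$$\ln2-\frac{\ln2-1/L}{L+\log L},$$
which proves (5). □

The relations (3) remain true if $\max_xP(X=x,E)$ is replaced by $\max_d\mathbb E[g(X,d)\mathbf 1_E]$, where $g\ge0$ is a utility and $d$ ranges over a finite set of decisions. Proposition 2 therefore holds for all such criteria, including the expected number of correctly restored sites.

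## 4 EXTREMAL HIDDEN MARKOV CHAINS

Both constructions have $W=V$ and arrange the sites in $K$ *layers*. Each layer has one *active* site, which reports a fresh uniform symbol $A_t$. The address of that site is a function of earlier symbols. The field $X$ is in bijection with $(A_1,\dots,A_K)$, so the policy which follows the addresses has value 1. The difficulty is to choose addresses for which every static sample has a small value.

### 4.1 Large observation domains

Here each address consists of small pieces of many earlier symbols. Suppose that a sample contains the active sites of a fraction $\tau$ of the layers. The addresses of these sites then already prescribe part of each symbol read there, and this part is proportional to $\tau$. This is the source of the term $\tau^2$ in $\Lambda$.

**Proposition 3 (Reed–Solomon chain)** *Let $N\ge2$ and $b\ge1$ be integers, let $c=N(N-1)/2$, and let $q\ge c$ be a prime power. There is a hidden Markov chain with $Kq^c$ sites, $q^{bN}$ hidden states and deterministic $q^b$-valued sensors, on which a policy has value 1, while every sample satisfies*
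$$U(\sigma)\le\Big(1+\frac{|\sigma|}K\Big)^K\,q^{-bK+\frac12(K+N-1)\left(\frac bN+\frac12\right)^2}.\tag{6}$$

**Proof:** Let $A_1,\dots,A_K$ be independent uniform polynomials of degree less than $b$ over $\mathbb F_q$, and put $A_s=0$ for $s\le0$. Choose disjoint sets $J_1,\dots,J_{N-1}\subseteq\mathbb F_q$ with $|J_d|=N-d$. The sites are the pairs $(t,j)$ with $1\le t\le K$ and $j\in\mathbb F_q^c$. The address of layer $t$ is
$$\pi_t=\big(A_{t-d}(\xi)\big)_{1\le d<N,\ \xi\in J_d}\in\mathbb F_q^c.$$
Set $X_{t,j}=(A_{t-N+1},\dots,A_t)$. Set $Y_{t,j}=A_t$ if $j=\pi_t$, and $Y_{t,j}=0$ otherwise. Then $Y_{t,j}$ is a function of $X_{t,j}$. When the sites are listed layer by layer, $X$ is a Markov chain: the state is copied within a layer, and is shifted and completed by a fresh polynomial between layers.

The prior is uniform on its support and the sensors are deterministic. So $U(\sigma)$ equals $q^{-bK}$ times the number of possible outputs $y_\sigma$. An output is determined by the set $T$ of active sites in $\sigma$, together with the polynomials read there. If $\sigma_t$ is the part of $\sigma$ in layer $t$, the number of possible sets $T$ is at most
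$$\prod_t(1+|\sigma_t|)\le(1+|\sigma|/K)^K.$$

Fix $T$, and let $S$ be the set of layers which it meets. Then $T$ specifies $\pi_t$ for each $t\in S$. For $s\in S$, these addresses prescribe the values of $A_s$ at
$$d(s)=\sum_{t\in S,\ t>s}(N-(t-s))_+$$
points, which are distinct because the sets $J_d$ are disjoint. At most $q^{(b-d(s))_+}$ polynomials take these values. Let $S'=\{s\in S:d(s)<b\}$. The number of choices of $(A_s)_{s\in S}$ is at most $q^f$, where
$$f=\sum_{s\in S'}(b-d(s))\le b|S'|-\sum_{s,t\in S',\ s<t}(N-(t-s))_+.$$

Consider the $K+N-1$ intervals $I$ of $N$ consecutive integers which meet $\{1,\dots,K\}$, and let $x_I=|S'\cap I|$. Each element of $S'$ lies in $N$ of these intervals, and each pair $s<t$ lies in $(N-(t-s))_+$ of them. Hence
$$f\le\sum_I\Big(\frac bNx_I-\frac{x_I(x_I-1)}2\Big)\le\frac{K+N-1}2\Big(\frac bN+\frac12\Big)^2,$$
by maximising each term over real $x_I$. This proves (6). □

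### 4.2 Small observation domains

A binary symbol cannot be split into pieces, and the first factor in (6) is too large when $l=2$. We now let the inactive sites report noise, which conceals the set of active sites.

In this subsection $m$ is an integer larger than a suitable absolute constant, and
$$L=\log m,\qquad B=\lceil L^2\rceil,\qquad R=\log_l(m/L^5)>0.$$
A *block* has $D$ layers of $m$ sites each, where $B\le D<2B$. An *address map* $\pi$ assigns a site $\pi(w)$ of layer $t$ to each word $w\in[l]^{t-1}$, for $1\le t\le D$. A sample is *light* if it has at most $B$ sites in each layer.

**Definition 5 (Hits and dense words)** *Given $\pi$ and $\sigma$, a word $w$ is a hit if $\pi(w)\in\sigma$. A word of length $t-1$ has $t$ prefixes, counting itself and the empty word. It is dense if, for each $1\le j\le t$, at least $j/R$ of its $j$ longest prefixes are hits.*

Taking $j=1$ shows that every dense word is a hit.

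**Proposition 4 (Few dense words)** *There is an address map for which every light sample has at most $L^6-1$ dense words.*

**Proof:** Call a nonempty set $H$ of words *compact* if its members have at most $R|H|$ distinct prefixes in total.

Suppose that $\sigma$ has dense words, and build the set of their prefixes by inserting the dense words one at a time. Each insertion adds the $j$ longest prefixes of the new word, for some $j\ge0$, and at least $j/R$ of these are hits. So the hits in the resulting prefix-closed set form a compact set, which contains every dense word. It is therefore enough to exclude large compact sets of hits.

To count compact sets of size $h$, list their words in lexicographic order. Starting from the empty word, pass to each next word by deleting letters back to the longest common prefix and then appending letters. Each nonempty prefix is created once. Thus at most $Rh$ letters are appended in total, and at most $Rh$ are deleted. The sequence of deletion lengths and the sequence of appended lengths each have at most
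$$\binom{\lfloor Rh\rfloor+h}{h}\le(e(R+1))^h$$
possibilities. The appended letters have at most $l^{Rh}$ possibilities.

Choose the sites $\pi(w)$ independently and uniformly in their layers. For a fixed light sample, $h$ given words are all hits with probability at most $(B/m)^h$. The expected number of compact sets of $h$ hits is therefore at most
$$\Big(e^2(R+1)^2\,l^R\,\frac Bm\Big)^h\le\Big(\frac{e^2B}{L^3}\Big)^h\le2^{-h},$$
since $R+1\le L$ and $m$ is large.

There are at most $(m+1)^{BD}$ light samples. Let $h_0=\lceil BD\log(m+1)\rceil+2$. The probability that some light sample has a compact set of at least $h_0$ hits is at most $(m+1)^{BD}2^{1-h_0}\le1/2$. Since $h_0=O(L^5)$, the result follows. □

**Proposition 5 (Random tree chain)** *Let $l\ge2$ and $K\ge B$. There is a hidden Markov chain with $Km$ sites, at most $l^{2B}$ hidden states and $l$-valued sensors, on which a policy has value 1 and*
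$$\frac1K\ln\frac1{U^*}\ge\ln l-\Big(1+O\Big(\frac{\log L}L\Big)\Big)\frac{\ln^2l}{\ln m}.\tag{7}$$
*The implied constant is absolute.*

**Proof:** We first treat one block, with the address map of Proposition 4. Let $A$ be uniform in $[l]^D$, and write $A_{<t}=(A_1,\dots,A_{t-1})$. Every hidden variable of the block equals $A$. In layer $t$, the site $\pi(A_{<t})$ reports $A_t$. All other sites report independent uniform symbols.

For a word $w$ of length at most $D$ and for $z\in[l]^\sigma$, define
$$\rho(w,z)=\prod_{1\le s\le|w|:\ \pi(w_{<s})\in\sigma}l\cdot\mathbf 1\big[z_{\pi(w_{<s})}=w_s\big].$$
For uniform $z$, we have $\mathbb E_z\,\rho(w,z)=1$. Also $P(Y_\sigma=z|A)=l^{-|\sigma|}\rho(A,z)$, so
$$U(\sigma)=l^{-D}\,\mathbb E_z\max_A\rho(A,z).\tag{8}$$

Assume that $\sigma$ is light. Given $A$, let $h_t$ count the hits among $A_{<1},\dots,A_{<t}$. Choose $t\in\{0,\dots,D\}$ maximising $h_t-t/R$. Then
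$$h_D-h_t\le D/R,\qquad\text{and either }t=0\text{ or }A_{<t}\text{ is dense}.\tag{9}$$
The second assertion holds because $h_t-h_{t-j}\ge j/R$ for $1\le j\le t$. If $t=0$, then $\rho(A,z)\le l^{D/R}$. Otherwise $\rho(A,z)\le l^{1+D/R}\rho(A_{<t},z)$. In both cases,
$$\rho(A,z)\le l^{D/R}\Big(1+l\sum_{w\text{ dense}}\rho(w,z)\Big).$$
The right side does not depend on $A$. By (8) and Proposition 4, $U(\sigma)\le l^{-D+D/R}\,lL^6$.

For a general sample, call a layer *heavy* if it contains more than $B$ sampled sites. Each layer contributes a factor at most $l$ to $\rho$. So the same bound holds with one extra factor $l$ per heavy layer.

Now write $K$ as a sum of $\lfloor K/B\rfloor$ integers in $[B,2B)$, and take independent blocks of these depths. Listed block by block, the hidden variables form a Markov chain. The value of a sample is the product of its values in the blocks. A sample of size at most $K$ has at most $K/B$ heavy layers, so
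$$U^*\le l^{-K+K/R}\,(l^2L^6)^{K/B}.$$
Finally, $(\ln l)/R=\ln^2l/(\ln m-5\ln L)$, and $(2\ln l+6\ln L)/B$ is within the error term of (7). □

## 5 RATE OF THE ADAPTIVITY GAP

Propositions 2 and 3 give our main result. It requires no relation between the rates at which the three parameters grow.

**Proposition 6 (Exact exponent)** *As $\min(K,l,m)\to\infty$,*
$$\ln\Gamma(n,K,l)=(1+o(1))\,K\,\Lambda(l,m).$$
*The same holds if the supremum defining $\Gamma$ is restricted to hidden Markov chains.*

**Proof:** We have $\Lambda(l,em)\le\Lambda(l,m)+1$ and $\Lambda(l,m)\ge\frac12\ln\min(l,m)\to\infty$. So (4) gives the upper bound.

For the lower bound, fix $0<\varepsilon<1$ and put
$$l'=\min(l,m^2),\qquad m'=\min(m,l^{1/\varepsilon}),\qquad\beta=\frac{\ln l'}{\ln m'}\in[\varepsilon,2].$$
Then
$$\Lambda(l',m')=(\beta-\beta^2/4)\ln m'\ge(1-\varepsilon)\Lambda(l,m).\tag{10}$$
Indeed, $\Lambda(l',m')=\Lambda(l,m)$ unless $m>l^{1/\varepsilon}$. In that case $\Lambda(l',m')=(1-\varepsilon/4)\ln l$, while $\Lambda(l,m)\le\ln l$.

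Fix $N$ such that $c=N(N-1)/2\ge1/\varepsilon$. Let $b=\lfloor\beta c\rfloor$, and let $q$ be the largest power of two with $q^c\le m'$. Since $m'\to\infty$, eventually $q\ge c$, and $\ln q/\ln m'\to1/c$. Moreover $Kq^c\le n$ and $q^b\le l$. Proposition 3, with $|\sigma|\le K$, gives
$$\frac{\ln\Gamma}{K\ln m'}\ge\frac bc-\frac1{2c}\Big(\frac bN+\frac12\Big)^2-o(1)\ge\beta-\frac{\beta^2}4-O(1/N)-o(1),$$
uniformly in $\beta$. As $\beta-\beta^2/4\ge\varepsilon/2$, inequality (10) yields
$$\liminf\frac{\ln\Gamma}{K\Lambda(l,m)}\ge(1-\varepsilon)\Big(1-O\Big(\frac1{\varepsilon N}\Big)\Big).$$
Let $N\to\infty$, and then $\varepsilon\to0$. □

By (6), the lower bound persists when the static sample is allowed $K\cdot\min(l,m)^{o(1)}$ sites.

For small observation domains, the relevant quantity is the saving over the guessing bound $l^K$.

**Proposition 7 (Small domains)** *Let $m\to\infty$ and $K\ge\log^2m$. For binary observations,*
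$$\log\Gamma(n,K,2)=K-\frac K{\log m}+O\Big(\frac{K\log\log m}{\log^2m}\Big).$$
*More generally, uniformly for $2\le l\le m^2$,*
$$\Big(\frac14-o(1)\Big)\frac{K\ln^2l}{\ln m}\le\ln\frac{l^K}{\Gamma(n,K,l)}\le(1+o(1))\frac{K\ln^2l}{\ln m}.$$
*Both statements remain true if $\Gamma$ is restricted to hidden Markov chains.*

**Proof:** The upper bounds on $\Gamma$ are (5) and (4). The lower bounds follow from Proposition 5, applied with $\lfloor m\rfloor$ sites per layer. □

The chains above have large hidden domains. If large cliques are allowed instead, binary maps observed without noise give almost the same gap.

**Proposition 8 (Binary maps)** *For $m$ large and $K\ge\log^2m$, there is a HMRF with binary hidden variables and $Y=X$ on which some policy satisfies*
$$U(\delta)/U^*\ge2^{K-O(K\log\log m/\log m)}.$$

**Proof:** We may assume that $m$ is an integer. Use the blocks and addresses of Proposition 5 with $l=2$. Let $X$ equal $A_t$ at the active site of layer $t$, and 0 elsewhere. Following the addresses has value 1, and $U(\sigma)$ is $2^{-K}$ times the number of possible outputs. Let $|\sigma|\le K$.

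A heavy layer has at most $1+|\sigma_t|\le(1+B)^{|\sigma_t|/B}$ outputs. So the heavy layers together contribute a factor at most $(1+B)^{K/B}$.

Apply (9) to the light part of the sample in a block. The word $(A_1,\dots,A_t)$ is either empty or a dense word followed by one letter, so it has at most $2L^6$ possibilities. It determines the output up to layer $t$. In later layers, at most $D/R$ of the at most $BD$ sampled sites show a 1, which leaves at most $(eBR)^{D/R}$ possibilities.

The logarithm of the total number of outputs is thus at most
$$\frac KB\log\big(2L^6(1+B)\big)+\frac KR\log(eBR)=O\Big(\frac{K\log L}L\Big).$$
Mixing the law of each block with a small amount of uniform noise gives a positive field whose maximal cliques are the blocks. □

## 6 CONCLUDING REMARKS, RELATED AND FUTURE WORK

We have determined the worst-case exponential rate at which adaptive policies improve on the optimal sample of [11] when $K$, $l$ and $n/K$ are large. For binary observations, with $n/K$ large and $K\ge\log^2(n/K)$, we have determined the first two terms of this rate.

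Static and adaptive HMRF sampling methods were compared empirically in [12]. The MPE value is known in security as posterior vulnerability [13]. In that setting, Boreale and Pampaloni [2] simulate an adaptive strategy by a *longer* static one, and give a pointer example which separates the two kinds of strategy. Large gaps in the *cost* of reaching a target appear in [6, 7]. Constant gaps in value hold for independent variables and monotone submodular objectives [3]. None of these results determines the ratio of restoration probabilities at equal budget.

The bound obtained by guessing observations is the argument of Katz and Trevisan [8] for local decoders, and the bound obtained by guessing sites is folklore. For a uniform prior, $U(\sigma)$ and $U(\delta)$ are proportional to the fixed-design and contextual Shtarkov sums of [9], so our bounds also compare these sums when contexts are not repeated. We know of no earlier work which gives the rate $\Lambda$ or matching examples.

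Several ingredients have antecedents. The closest to Proposition 1 is Pajor's induction on shattered sets [10], in the form used for partial concepts by Alon, Hanneke, Holzman and Moran [1]. For binary observations and leaves of equal value, that argument already leads to a saving of about $K/\log m$, as in (5). Replacing the count of shattered sets by a weighted moment of sample values is what gives the sharp rate for large $l$. The interval count in Proposition 3 is the device of Erdős and Turán [5] for Sidon sets. Dense words and their subtree count are modelled on the list-decodable tree codes of Braverman and Efremenko [4].

Some questions remain open. For fixed $l\ge3$, Proposition 7 determines the second-order term only within a factor of four. For binary hidden variables, we do not know whether the factor $\log\log m$ in Proposition 8 is necessary. Our examples also do not cover the attractive binary grid models used in the experiments of [11], where the gap may be much smaller.

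## REFERENCES

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran, 'A theory of PAC learnability of partial concept classes', in *Proc. FOCS*, (2021).

[2] M. Boreale and F. Pampaloni, 'Quantitative information flow under generic leakage functions and adaptive adversaries', *Logical Methods in Computer Science*, **11**(4), (2015).

[3] D. Bradac, S. Singla, and G. Zuzic, '(Near) optimal adaptivity gaps for stochastic multi-value probing', arXiv:1902.01461, (2019).

[4] M. Braverman and K. Efremenko, 'List and unique coding for interactive communication in the presence of adversarial noise', in *Proc. FOCS*, (2014).

[5] P. Erdős and P. Turán, 'On a problem of Sidon in additive number theory, and on some related problems', *Journal of the London Mathematical Society*, **16**, 212–215, (1941).

[6] D. Golovin and A. Krause, 'Adaptive submodularity: theory and applications in active learning and stochastic optimization', *JAIR*, **42**, 427–486, (2011).

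[7] G. A. Hollinger, U. Mitra, and G. S. Sukhatme, 'Active classification: theory and application to underwater inspection', arXiv:1106.5829, (2011).

[8] J. Katz and L. Trevisan, 'On the efficiency of local decoding procedures for error-correcting codes', in *Proc. STOC*, pp. 80–86, (2000).

[9] Z. Liu, I. Attias, and D. M. Roy, 'Sequential probability assignment with contexts: minimax regret, contextual Shtarkov sums, and contextual normalized maximum likelihood', arXiv:2410.03849, (2024).

[10] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

[11] N. Peyrard, R. Sabbadin, and U. Farrokh Niaz, 'Decision-theoretic optimal sampling in hidden Markov random fields', in *Proc. ECAI*, pp. 687–692, (2010).

[12] N. Peyrard, R. Sabbadin, D. Spring, B. Brook, and R. Mac Nally, 'Model-based adaptive spatial sampling for occurrence map construction', *Statistics and Computing*, **23**, (2013).

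[13] G. Smith, 'On the foundations of quantitative information flow', in *Proc. FoSSaCS*, pp. 288–302, (2009).
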